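# Sample complexity of evaluating convex functions and game trees using multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $K$ distributions, or arms, and a known function $f$. The task is to estimate $f$ at the vector of arm means, to accuracy $\varepsilon$ with probability $1-\delta$. If $f$ is 1-Lipschitz in the maximum norm, a union bound shows that $O(K\log(K/\delta)/\varepsilon^2)$ samples suffice. Adaptive sampling is known to remove the $\log K$ when $f$ is the maximum, but not when it is the median. We remove it for every convex $f$, and for the value of every game tree with $K$ leaves, whatever its depth. More generally, for each norm invariant under sign changes, we determine the worst-case sample complexity of convex 1-Lipschitz functions up to universal constants. It is given by the cheapest box and the cheapest ellipsoid that fit inside the unit ball. For arbitrary decision sets, we show that adaptive sampling replaces the Gaussian width, which governs fixed allocations, by the Rademacher width. As consequences, the optimal bound for selecting the top $k$ arms extends to every family of $k$-sets, and Boolean formulas of any depth can be evaluated with linearly many noisy queries.

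## 1 Introduction

Let $\mu=(\mu_1,\dots,\mu_K)\in\mathbb R^K$ be the unknown means of $K$ probability distributions, or arms, and let $f:\mathbb R^K\to\mathbb R$ be known. We consider the problem of estimating $f(\mu)$ by pulling the arms sequentially. For instance, $f(\mu)$ may be the distance from $\mu$ to a convex set, the weight of a best matching, or the value of a game with expected payoffs $\mu$.

**Definition 1.** An algorithm is *$(\varepsilon,\delta)$-PAC* for $f$ if, on every instance, it stops almost surely and returns $\hat f$ with $\mathbb P(|\hat f-f(\mu)|>\varepsilon)\le\delta$. We write $N(f,\varepsilon,\delta)$ for the infimum, over such algorithms, of the worst-case expected number of pulls.

If $f$ is 1-Lipschitz in $\ell_\infty$, one can estimate every mean within $\varepsilon$, using order $K\log(K/\delta)/\varepsilon^2$ pulls. For the maximum, median elimination needs only order $K\log(1/\delta)/\varepsilon^2$, which is optimal (see Even-Dar et al. (2006), Mannor and Tsitsiklis (2004)). For the median the factor $\log K$ is necessary, by the lower bound of Feige et al. (1994) for noisy majority. We ask which functions behave like the maximum.

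Zhou et al. (2014) remove the logarithm for the average of the top $k$ arms. Chen et al. (2016) extend this to matroids in a range of parameters. They leave open other constraints, such as paths and matchings, and nonlinear functions of the means. We answer the question in the following settings:

- **Convex Lipschitz functions:** For every norm invariant under sign changes, we find the worst-case value of $N(f,\varepsilon,\delta)$ up to universal constants. For $\ell_\infty$ it is $K\log(1/\delta)/\varepsilon^2$.

- **Decision problems:** When $f$ is the optimal value of a linear objective over any compact set, we estimate $f(\mu)$ and find a near-optimal decision. The cost is governed by the Rademacher width of the set. In particular, the bound of Zhou et al. holds for every set family, at every confidence level.

- **Game trees:** When $f$ is computed by a tree of maxima, minima, averages or other monotone convex or concave gates, $O(K\log(1/\delta)/\varepsilon^2)$ pulls suffice. The constant does not depend on the depth.

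To our knowledge, the best earlier bounds for general decision sets use the Gaussian width of an optimal allocation (Katz-Samuels et al. (2020)). In linear bandits, Maiti et al. (2026) show that this width determines the cost of fixed designs, and study when adaptivity improves on it. Value estimation in that model is the subject of arXiv:2612.11476. Baharav et al. (2022) estimate smooth functions of the means by sampling along an estimated gradient. For set families with bounded rewards, the constant-confidence case of our bound can also be extracted from the semi-bandit regret bound of Audibert et al. (2014).

For game trees, the PAC guarantees that we know of contain $\log(K/\delta)$ (see Teraoka et al. (2014), Kaufmann and Koolen (2017), Huang et al. (2017); for fixed budgets see Li et al. (2026)). Guarantees for imperfect-information games also carry logarithmic factors (Bai et al. (2022), Fiegel et al. (2023)). We use the balanced strategies of that literature. Feige et al. (1994) note that formulas of constant depth can be evaluated with linearly many noisy queries.

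Section 2 introduces three allocation problems and their geometry. Section 3 states the results, and Section 4 describes the greedy algorithm behind all the upper bounds. The appendices contain the proofs.

## 2 Preliminaries and three allocation problems

**Assumption 1.** The arms are independent. Samples from arm $i$ are i.i.d. copies of a variable $X_i$ with $\mathbb E e^{\theta(X_i-\mu_i)}\le e^{\theta^2/2}$ for all $\theta\in\mathbb R$.

No bound on the means is assumed. Throughout, $\delta\in(0,1/4]$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $t\circ a$ for the coordinatewise product and $e_i$ for the $i$th unit vector. Maximizers and subgradients are always selected measurably.

**Allocations:** We describe an allocation by its vector of standard errors $t\in(0,\infty)^K$. Up to rounding, it uses
$$\operatorname{cost}(t)=\sum_i t_i^{-2}$$
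pulls. Let $A\subset\mathbb R^K$ be compact, $\sigma$ uniform on $\{-1,1\}^K$, and $Z$ a standard Gaussian vector. Define
$$r(t)=\max_{a\in A}\|t\circ a\|_2,\qquad b(t)=\mathbb E\max_{a\in A}\langle t\circ a,\sigma\rangle,\qquad g(t)=\mathbb E\max_{a\in A}\langle t\circ a,Z\rangle .$$
These are the radius, the Rademacher width and the Gaussian width of $t\circ A$. Each is positively homogeneous. Each extends to a function that is convex and even in every $t_i$, so it is nondecreasing in $t_i>0$. The three allocation problems are
$$\rho=\inf_{r(t)\le1}\operatorname{cost}(t),\qquad B=\inf_{b(t)\le1}\operatorname{cost}(t),\qquad G=\inf_{g(t)\le1}\operatorname{cost}(t).$$
Since $g(t)=\mathbb E\, b(t\circ|Z|)$, we have $\sqrt{2/\pi}\,b(t)\le g(t)\le\mathbb E\|Z\|_\infty\, b(t)$. Hence
$$\tfrac{2}{\pi}B\le G\le CB\log(2K).$$

**Remark 1.** A norm is *unconditional* if changing the signs of coordinates does not change it. Let $A$ be the dual unit ball of such a norm. Then $b(t)=\|t\|$, so $b(t)\le1$ says that the box $\prod_i[-t_i,t_i]$ lies in the unit ball. Likewise, $r(t)\le1$ says that the axis-parallel ellipsoid with semi-axes $t_i$ lies in the unit ball. Thus $B$ and $\rho$ are the costs of the cheapest inscribed box and the cheapest inscribed ellipsoid.

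**Remark 2.** Fixed allocations cannot avoid $G$ when the goal is to choose $a\in A$ maximizing $\langle a,\mu\rangle$. The following is the argument of Maiti et al. (2026). Suppose that unit-variance Gaussian arms are pulled $t_i^{-2}$ times each, and draw $\mu=t\circ Z$. The posterior mean has the law of $t\circ Z/\sqrt2$. Any decision therefore has expected value at most $g(t)/\sqrt2$, while the expected optimum is $g(t)$. An expected loss of at most $\varepsilon$ requires $\operatorname{cost}(t)\ge cG/\varepsilon^2$.

## 3 Sample complexity for some classes of functions

### 3.1 $f$ is convex and Lipschitz

**Theorem 1.** *Let $\|\cdot\|$ be an unconditional norm with dual unit ball $A$. Let $\mathcal F$ be the class of convex functions that are 1-Lipschitz in this norm. For $0<\varepsilon\le\min_i\|e_i\|$,*
$$c\,\frac{B+\rho L}{\varepsilon^2}\ \le\ \sup_{f\in\mathcal F}N(f,\varepsilon,\delta)\ \le\ C\,\frac{B+\rho L}{\varepsilon^2}.$$
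*The lower bound holds for unit-variance Gaussian arms. The upper bound is attained by an algorithm that accesses $f$ only through values and subgradients.*

If the norm is also invariant under permutations, convexity shows that constant vectors $t$ are optimal. This gives the following values.

| Norm | $B$ | $\rho$ | Order of $G$ |
|---|---|---|---|
| $\ell_\infty$ | $K$ | $K$ | $K\log(2K)$ |
| $\ell_p$ | $K^{1+2/p}$ | $K^{\max(1,2/p)}$ | $K^{1+2/p}\min(p,\log 2K)$ |
| Mean of the $k$ largest absolute values | $K$ | $K/k$ | $K\log(2K/k)$ |

For example, let $f$ be the $\ell_\infty$ distance to a nonempty convex set. Whatever the set, $O(KL/\varepsilon^2)$ pulls decide whether $\mu$ belongs to it or is farther than $2\varepsilon$ from it.

The term $B$ is what plug-in estimation would cost if no sample mean ever strayed beyond one standard error. Some do stray, but convexity limits the harm. They can make $f$ look too small only through a subgradient at $\mu$, which is a single fixed vector. They can make $f$ look too large only through a subgradient at the empirical means, and that vector shows the algorithm which arms to pull again.

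### 3.2 $f$ is the value of a decision problem

Let $A$ be any compact set. Let $h:A\to[-\infty,\infty)$ be known, upper semicontinuous and finite somewhere, and set
$$f(\nu)=\max_{a\in A}\{\langle a,\nu\rangle+h(a)\}.$$
Every convex function on $\mathbb R^K$ with subgradients in $A$ has this form, with $-h$ its convex conjugate. The *loss* of a decision $a$ is $f(\mu)-\langle a,\mu\rangle-h(a)$.

**Theorem 2.** *For every $\varepsilon>0$, there is an algorithm that uses at most*
$$C\Big(K+\frac{B+\rho L}{\varepsilon^2}\Big)$$
*pulls and, with probability at least $1-\delta$, returns an estimate within $\varepsilon$ of $f(\mu)$ and a decision with loss at most $\varepsilon$.*

The proof uses the Bernoulli theorem of Bednorz and Latała (2014) to divide each decision into two parts. One part is estimated by a fixed allocation and the other adaptively. By Theorem 1, the bound is tight for dual balls of unconditional norms, in the worst case over $h$. For general $A$ we claim neither tightness nor an efficient way to compute the division. The next result needs no division.

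**Corollary 1.** *Let $\mathcal S$ be any nonempty family of sets of at most $k$ arms, and let $\varepsilon\le1$. With*
$$C\,\frac K{\varepsilon^2}\Big(1+\frac Lk\Big)$$
*pulls one can find, with probability at least $1-\delta$, a member of $\mathcal S$ whose total mean is at least $\mathrm{OPT}-k\varepsilon$. The algorithm accesses $\mathcal S$ only through a linear maximization oracle. If $\mu\ge0$ and the oracle is $\alpha$-approximate on nonnegative weights, the guarantee is $\alpha\,\mathrm{OPT}-k\varepsilon$.*

This covers paths, matchings and matroid intersections. For the family of all $k$-sets with $k\le K/2$, it matches the lower bound of Zhou et al. (2014).

### 3.3 $f$ is the value of a game tree

Consider a rooted tree whose $K$ leaves are distinct arms. Each internal node applies a known *gate* to the values of its children, and $f$ is the value of the root. A gate is *admissible* if it is nondecreasing, 1-Lipschitz in $\ell_\infty$, and either convex or concave. Examples are the maximum, the minimum, a weighted average and log-sum-exp. We also admit the value of a zero-sum matrix game whose entries are the children.

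**Theorem 3.** *For every tree of admissible gates there is an algorithm, depending on neither $\varepsilon$ nor $\delta$, whose estimate $\hat f_T$ after at most $K+T$ pulls satisfies*
$$\big(\mathbb E|\hat f_T-f(\mu)|^p\big)^{1/p}\le23\sqrt{pK/T}\qquad\text{for all }T\ge1,\ p\ge1 .$$
*Hence $N(f,\varepsilon,\delta)\le CKL/\varepsilon^2$ for $\varepsilon\le1$. If the root is a maximum, $CKL/\varepsilon^2$ pulls also suffice to find, with probability at least $1-\delta$, a child whose value is within $\varepsilon$ of the best. For every shape of tree, some choice of gates has $N(f,\varepsilon,\delta)\ge cKL/\varepsilon^2$.*

**Corollary 2.** *Suppose that each query to a Boolean variable is answered wrongly with probability $\kappa<1/2$, independently. Every AND/OR/NOT formula with $K$ leaves can be evaluated, with error probability at most $\delta$, using $CKL/(1-2\kappa)^2$ queries.*

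**Remark 3.** The leaves must be counted with multiplicity. The median is a maximum of minima in which arms are reused, and it requires the factor $\log K$. Also, Theorem 3 is tight in the worst case over gates. Particular trees are cheaper because they can be pruned (Saks and Wigderson (1986)).

## 4 A greedy algorithm

**Sampling rule:** The algorithm keeps a real counter $q_i\ge0$ for each arm, and keeps the number of pulls of arm $i$ equal to $\lfloor q_i\rfloor+1$. The counters advance by a map $\Delta:\mathbb R^K\to[0,1]^K$ with $\sum_i\Delta_i\le1$.

> **Algorithm 1.** Input: initial counters $q$, a number of rounds $T$, and the map $\Delta$.
>
> 1. Pull each arm $i$ exactly $\lfloor q_i\rfloor+1$ times.
> 2. For $j=1,\dots,T$: let $\hat\mu_j$ be the vector of sample means, add $\Delta_j=\Delta(\hat\mu_j)$ to $q$, and pull each arm for which $\lfloor q_i\rfloor$ has increased.
> 3. Return $\hat f=T^{-1}\sum_{j=1}^T f(\hat\mu_j)$.

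The number of pulls is at most $K+T$ plus the sum of the initial counters.

**Convex functions:** Let $f(\nu)=\max_z\{\langle a(z),\nu\rangle+h(z)\}$, where $z$ ranges over a set of decisions and the maximum is attained. Fix an allocation $t$ and numbers $R,S>0$ such that
$$\|t\circ a(z)\|_1\le R,\qquad\|t\circ a(z)\|_2\le S\qquad\text{for all }z.\tag{1}$$
Start from $q_i=t_i^{-2}$ and run $T=\lceil\operatorname{cost}(t)\rceil$ rounds. In round $j$, let $z_j$ be optimal for $\hat\mu_j$ and set
$$\Delta_{j,i}=t_i|a_i(z_j)|/R .$$
For constant $t$, these are the proportions that Juneja and Krishnasamy (2018) show to be optimal for testing Gaussian arms against a half-space with normal $a(z_j)$.

**Selection rule:** To return a decision, draw $\lceil2\log(16/\delta)\rceil$ rounds independently and uniformly. Take $\lceil t_i^{-2}\rceil$ fresh samples from each arm $i$. Among the decisions of the drawn rounds, return the one that is best on the fresh samples.

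**Proposition 1.** *Under (1), this procedure uses at most $3(K+\operatorname{cost}(t))$ pulls. With probability at least $1-\delta/2$, both $|\hat f-f(\mu)|$ and the loss of the returned decision are at most $C(R+S\sqrt L)$.*

**Game trees:** The following property takes the place of convexity.

**Definition 2.** A function $f$ is *split* if there are measurable maps $x,y:\mathbb R^K\to[0,1]^K$ such that, for all $\nu,\nu'$,
$$f(\nu)-f(\nu')\le\sum_i x_i(\nu)y_i(\nu')(\nu_i-\nu_i')_+,\qquad\sum_i x_i(\nu)y_i(\nu')\le1.\tag{2}$$

In a game, $x(\nu)$ and $y(\nu)$ describe optimal strategies of the two players. Products of this kind also appear in the certificate measures of query complexity (Jain et al. (2020)).

**Lemma 1.** *The value of a tree of admissible gates is split. For every split function there are positive vectors $u,v$ such that*
$$u_iv_i=1/K,\qquad\langle x(\nu),v\rangle\le1,\qquad\langle u,y(\nu)\rangle\le1\qquad\text{for all }i,\nu.\tag{3}$$

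For a split function we start from $q=0$ and use
$$\Delta_i(\nu)=\tfrac12\big(x_i(\nu)v_i+u_iy_i(\nu)\big).\tag{4}$$
In a tree of maxima and minima, each player thus follows its empirically best strategy against a balanced opponent. The balanced opponent moves to a child with probability proportional to the number of leaves below it.

**Sample complexity analysis:** Let $d_i(n)$ be the absolute error of the mean of the first $n$ samples of arm $i$, and let $d_{j,i}=|\hat\mu_{j,i}-\mu_i|$. For $\lambda>0$, define
$$\xi_i(\lambda)=\sum_{n\ge1}(d_i(n)-\lambda)_+,\qquad M_i(\lambda)=\sup_{n\ge\lambda^{-2}}d_i(n)/\lambda .$$
These variables depend on the sample sequence of arm $i$ and not on the algorithm. Similar sums are used to analyze index policies (see Lattimore and Szepesvári (2020, Chapters 8 and 9)).

**Lemma 2.** *For every arm $i$ and every $\lambda>0$:*

1. *Every run of Algorithm 1 satisfies $\sum_j\Delta_{j,i}(d_{j,i}-\lambda)_+\le2\xi_i(\lambda)$.*
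2. *$(\mathbb E\,\xi_i(\lambda)^p)^{1/p}\le8p/\lambda$ for $p\ge1$.*
3. *$\mathbb P(M_i(\lambda)>s)\le2e^{-s^2/2}$ for $s>0$.*

The first part says that an arm can mislead the algorithm only by a limited total amount. The proofs then control the error through averages of the $\xi_i$ with *deterministic* weights, so no union bound over the arms is needed.

## Appendix A: Estimates for a single arm

**Proof of Lemma 2:** A round that begins with exactly $n$ pulls of arm $i$ begins with $q_i\in[n-1,n)$ and ends with $q_i<n+1$. The increments $\Delta_{j,i}$ of all such rounds therefore sum to at most 2. In these rounds $d_{j,i}=d_i(n)$. Summing over $n$ proves part 1.

For $s\ge0$, Assumption 1 gives $\mathbb P(d_i(n)>\lambda+s)\le2e^{-n\lambda^2/2}e^{-ns^2/2}$. Integrating,
$$\mathbb E(d_i(n)-\lambda)_+^p\le2e^{-n\lambda^2/2}(2/n)^{p/2}\,\Gamma(1+p/2).$$
Since $\Gamma(1+p/2)\le p^{p/2}$ for $p\ge1$, Minkowski's inequality yields
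$$(\mathbb E\,\xi_i(\lambda)^p)^{1/p}\le\int_0^\infty2\sqrt{2p/n}\;e^{-n\lambda^2/(2p)}\,dn=\frac{4\sqrt\pi\,p}{\lambda}.$$
This proves part 2.

Let $W_n$ be the centered sum of the first $n$ samples, and put $\theta=s\lambda$. If $W_n\ge n\theta$ for some $n\ge\lambda^{-2}$, then the supermartingale $\exp(\theta W_n-n\theta^2/2)$ reaches $e^{s^2/2}$. Ville's inequality, applied to both signs, proves part 3. $\square$

## Appendix B: Upper bounds when $f$ is convex

**Proof of Proposition 1:** The number of pulls is at most $2K+2\operatorname{cost}(t)+T\le3(K+\operatorname{cost}(t))$.

Write $a_j=a(z_j)$, and let $a^*$ be the vector of a fixed decision that is optimal for $\mu$. Optimality gives
$$\langle a^*,\hat\mu_j-\mu\rangle\le f(\hat\mu_j)-f(\mu)\le\langle a_j,\hat\mu_j-\mu\rangle ,$$
and the loss of $z_j$ is at most $\langle a_j-a^*,\hat\mu_j-\mu\rangle$. So this loss and $|f(\hat\mu_j)-f(\mu)|$ are both at most
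$$U_j=\sum_i\big(|a_i^*|+|a_{j,i}|\big)\,d_{j,i}.$$

Put $L'=\log(16/\delta)\le3L$ and $M_i=M_i(t_i)$. The initial counters ensure that $d_{j,i}\le t_iM_i$ in every round. Let $w_i=t_i^{-2}/T$ and $H=\{i:w_i>1/L'\}$. Then $\sum_iw_i\le1$ and $|H|\le L'$. We bound $\bar U=T^{-1}\sum_jU_j$ in three parts. Each bound fails with probability at most $e^{-L'}$.

*The optimal decision.* The $M_i$ are independent, have mean at most 3, and have the tails in Lemma 2(3). The vector $a^*$ is deterministic. Hoeffding's inequality for sub-Gaussian variables gives, simultaneously for all $j$,
$$\sum_i|a_i^*|d_{j,i}\le\sum_it_i|a_i^*|M_i\le3R+CS\sqrt{L'} .$$

*Arms in $H$.* Lemma 2(3) implies $\mathbb Ee^{M_i^2/4}\le3$. By Markov's inequality, $\sum_{i\in H}M_i^2\le9L'$ except with probability $3^{L'}e^{-9L'/4}\le e^{-L'}$. Cauchy–Schwarz then gives, for all $j$,
$$\sum_{i\in H}|a_{j,i}|d_{j,i}\le3S\sqrt{L'} .$$

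*The other arms.* By the choice of $\Delta$,
$$|a_{j,i}|d_{j,i}\le t_i|a_{j,i}|+\frac R{t_i}\Delta_{j,i}(d_{j,i}-t_i)_+ .$$
With $\zeta_i=t_i\xi_i(t_i)$, Lemma 2(1) gives
$$\frac1T\sum_j\sum_{i\notin H}|a_{j,i}|d_{j,i}\le R+2R\sum_{i\notin H}w_i\zeta_i .$$
By Lemma 2(2) and $p!\ge(p/e)^p$, for $0\le\theta\le1/44$,
$$\mathbb Ee^{\theta\zeta_i}\le1+\sum_{p\ge1}(8e\theta)^p\le e^{44\theta}.$$
For $i\notin H$ we may take $\theta=L'w_i/44$. Independence gives $\mathbb E\exp\big(\frac{L'}{44}\sum_{i\notin H}w_i\zeta_i\big)\le e^{L'}$. Hence $\sum_{i\notin H}w_i\zeta_i\le88$, except with probability $e^{-L'}$.

Together, these give $|\hat f-f(\mu)|\le\bar U\le C(R+S\sqrt L)$.

At least half of the rounds have $U_j\le2\bar U$. The selection rule misses all of them with probability at most $2^{-2L'}\le e^{-L'}$. Given the drawn rounds, the fresh estimate of each candidate's value has sub-Gaussian error with variance proxy $S^2$. All $\lceil2L'\rceil$ errors are at most $CS\sqrt{L'}$, except with probability $e^{-L'}$. The returned decision then has loss at most $2\bar U+CS\sqrt{L'}$. The total failure probability is at most $5e^{-L'}\le\delta/2$. $\square$

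**Choice of allocation:** Take $t'$ and $t''$ with
$$b(t')\le1,\quad\operatorname{cost}(t')\le B+\varepsilon^2,\qquad r(t'')\le1,\quad\operatorname{cost}(t'')\le\rho+\varepsilon^2/L .$$
For a small universal $c_1>0$, set $t_i=c_1\varepsilon\min(t_i',\,t_i''/\sqrt L)$. Monotonicity and homogeneity give
$$b(t)+r(t)\sqrt L\le2c_1\varepsilon,\qquad\operatorname{cost}(t)\le c_1^{-2}\Big(2+\frac{B+\rho L}{\varepsilon^2}\Big).\tag{5}$$

**Proof of the upper bound in Theorem 1:** Take the subgradients of $f$ as decisions, with $-h$ the convex conjugate of $f$. They lie in $A$, and the decisions optimal for $\nu$ are the subgradients at $\nu$. Condition (1) holds with $R=\|t\|=b(t)$ and $S=r(t)$. Now apply Proposition 1 and (5).

It remains to absorb the term $K$. Every allocation satisfies $r(t)\ge t_i\|e_i\|$, so $\rho\ge\sum_i\|e_i\|^2\ge K\varepsilon^2$. $\square$

**Proof of Corollary 1:** Represent each set by its indicator vector divided by $k$, and take all $t_i$ equal to $t_0=c_1\varepsilon/\sqrt{1+L/k}$. Then (1) holds with $R=t_0$ and $S=t_0/\sqrt k$, and Proposition 1 applies.

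If the oracle is approximate, call it on the positive part of $\hat\mu_j$. In each coordinate this vector is at least as close to $\mu$ as $\hat\mu_j$ is. Therefore $\alpha\langle a^*,\mu\rangle-\langle a_j,\mu\rangle\le U_j$. The rest of the proof of Proposition 1 does not use optimality of $a_j$. $\square$

**Proof of Theorem 2:** We use two published results about a finite set $\mathcal T\subset\mathbb R^K$.

- *The Bernoulli theorem* (Bednorz and Latała (2014)). There are sets $\mathcal T_1,\mathcal T_2$ with $\mathcal T\subset\mathcal T_1+\mathcal T_2$ such that both $\sup_{\alpha\in\mathcal T_1}\|\alpha\|_1$ and $\mathbb E\sup_{\beta\in\mathcal T_2}\langle\beta,Z\rangle$ are at most $C_0\,\mathbb E\max_{s\in\mathcal T}\langle s,\sigma\rangle$. Here $C_0$ is universal.

- *Talagrand's comparison theorem* (see Vershynin (2018, Sections 8.5 and 8.6)). If $\eta$ has independent centered coordinates with variance proxy 1, then with probability at least $1-\delta/2$,
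$$\max_{s\in\mathcal T}|\langle s,\eta\rangle|\le C\Big(\mathbb E\max_{s\in\mathcal T}\langle s,Z\rangle+\sqrt L\max_{s\in\mathcal T}\|s\|_2\Big).$$

Choose $t$ as in (5), and write $b=b(t)$ and $r=r(t)$. If $r=0$, then $A=\{0\}$ and there is nothing to prove. Otherwise take a finite $A_0\subset A$ such that every $a\in A$ has some $a_0\in A_0$ with $\|t\circ(a-a_0)\|_1\le r$. The pairs $(a,a_0)$ satisfying this inequality form a compact set, which will be our set of decisions.

Apply the Bernoulli theorem to $t\circ A_0$. For each $a_0$, fix a representation $t\circ a_0=\alpha+\beta$ with $\|\alpha\|_1\le C_0b$, where the set of vectors $\beta$ has Gaussian width at most $C_0b$.

We also need to control Euclidean norms. Let $\Pi$ be the Euclidean projection onto the $\ell_1$ ball of radius $C_0b$, and put $\beta'=\beta-\Pi\beta$. That ball contains $-\alpha$, so
$$\|\beta'\|_2\le\|\beta+\alpha\|_2\le r .$$
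The map $I-\Pi$ is nonexpansive. By the Sudakov–Fernique inequality, the set of vectors $\beta'$ still has Gaussian width at most $C_0b$.

For a decision $(a,a_0)$, define $a''$ by $t\circ a''=\beta'$, and put $a'=a-a''$. Then $t\circ a'=t\circ(a-a_0)+\alpha+\Pi\beta=t\circ a-\beta'$, so
$$\|t\circ a'\|_1\le r+2C_0b,\qquad\|t\circ a'\|_2\le2r.\tag{6}$$

Pull each arm $i$ exactly $\lceil t_i^{-2}\rceil$ times, and let $\tilde\mu$ be the vector of sample means. Apply the comparison theorem with $\eta_i=(\tilde\mu_i-\mu_i)/t_i$. With probability at least $1-\delta/2$, every decision satisfies
$$|\langle a'',\tilde\mu-\mu\rangle|\le C(b+r\sqrt L).\tag{7}$$

Now condition on $\tilde\mu$. Using new samples, apply Proposition 1 to the problem in which $(a,a_0)$ has vector $a'$ and known offset $\langle a'',\tilde\mu\rangle+h(a)$. Maxima are attained because the offset is upper semicontinuous. By (6), the estimation error and the loss in this problem are at most $C(b+r\sqrt L)$. By (7), its objective at $\mu$ is uniformly within $C(b+r\sqrt L)$ of the original objective. The theorem follows from (5). $\square$

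## Appendix C: Lower bounds when $f$ is convex

All arms in this appendix are Gaussian with unit variance. We prove the two terms of Theorem 1 separately, and may assume that the expected number of pulls is finite.

**The ellipsoid term:** We read the change-of-measure bound as a condition on an inscribed ellipsoid, as in Juneja and Krishnasamy (2018).

Take $f=\|\cdot\|$, and let $n_i$ be the expected number of pulls of arm $i$ when $\mu=0$. If $\|\nu\|>2\varepsilon$, the event $\{\hat f\le\varepsilon\}$ has probability at least $1-\delta$ under $0$ and at most $\delta$ under $\nu$. Lemma 1 of Kaufmann et al. (2016) bounds the binary relative entropy of these probabilities by the expected sum of the divergences of the pulls. Thus
$$\tfrac12\sum_in_i\nu_i^2\ge\log\frac1{2.4\delta}\ge\frac L3.\tag{8}$$
In particular, every $n_i$ is positive.

Set $t_i^2=L/(8\varepsilon^2n_i)$. If $\|z\|_2\le1$, then $\nu=2\varepsilon\,t\circ z$ violates (8), so $\|t\circ z\|\le1$. Hence $r(t)\le1$, and
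$$\sum_in_i=\frac{L\operatorname{cost}(t)}{8\varepsilon^2}\ge\frac{\rho L}{8\varepsilon^2}.$$

**The box term:** We need two distributions on the corners of a box that are far apart but agree on every cheap set of coordinates. For equal weights, linear codes provide them, as in Ben-Sasson et al. (2005). The next lemma allows arbitrary weights. We write $w(I)=\sum_{i\in I}w_i$.

**Lemma 3.** *Let $\gamma=2^{-10}$. For every positive probability vector $w$, there are distributions $\pi_0,\pi_1$ on $\{-1,1\}^K$ such that:*

1. *They have the same marginal on every set $I$ with $w(I)\le\gamma$.*
2. *Any point of $\operatorname{supp}\pi_0$ and any point of $\operatorname{supp}\pi_1$ differ on a set of weight at least $\gamma$.*

*Proof.* We identify signs with elements of $\mathbb F_2$ and describe a randomized encoding of one secret bit. Its laws for the two values of the bit will be $\pi_0$ and $\pi_1$. If $w_{\max}>1/256$, put the bit in a heaviest coordinate and fix the others. Assume from now on that $w_{\max}\le1/256$. We combine two standard constructions.

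*Inner code* (coset coding, Ozarow and Wyner (1984)). Let $n\ge64$ and $k=\lfloor n/4\rfloor$, and draw $P,Q\in\mathbb F_2^{n\times k}$ uniformly. Call a vector light if it has at most $n/32$ nonzero entries. There are at most $2^{0.21n}$ light vectors.

The probability that $Px+Qy$ is light for some $(x,y)\ne0$ is at most $2^{2k-0.79n}\le2^{-0.29n}$. The probability that $z^\top Q=0$ for some light $z\ne0$ is at most $2^{0.21n-k}\le2^{1-0.04n}$. These bounds sum to less than one, so we can fix $P,Q$ for which neither event occurs.

Encode a message $x$ as $Px+Qy$, with $y$ uniform. Encodings of different messages differ in more than $n/32$ positions. Any set of at most $n/32$ positions is uniformly distributed, whatever the message, because the corresponding rows of $Q$ are independent.

*Outer scheme* (Benaloh and Leichter (1988), Komargodski et al. (2016)). Let $\mathcal U$ be an upward closed family of subsets of a finite ordered set of parties, with $\emptyset\notin\mathcal U$. A bit can be shared so that:

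- the $j$th party receives at most $2^{j-1}$ bits;
- the shares of a set in $\mathcal U$ determine the bit;
- the shares of any other set have a law that does not depend on the bit.

This follows by induction on the number of parties. If $\{1\}\in\mathcal U$, give the bit to party 1. Otherwise give party 1 a uniform mask, and share the masked bit among the remaining parties for the family $\{J:J\cup\{1\}\in\mathcal U\}$. In both cases, also share the original bit among the remaining parties, independently, for the family $\{J:J\in\mathcal U\}$.

The size bound and reconstruction are immediate. For privacy, consider a set outside $\mathcal U$. If it contains party 1, it learns nothing from either subscheme and sees only the mask. If it omits party 1, it learns at most the masked bit, which is uniform.

*Combination.* For $m\ge0$, define the group
$$I_m=\{i:4^{-m-1}w_{\max}<w_i\le4^{-m}w_{\max}\}.$$
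Keep the groups with $|I_m|\ge64\cdot2^m$, and fix all other coordinates. The discarded weight is at most $128w_{\max}\le1/2$, so the kept weight $W$ is at least $1/2$.

Apply the outer scheme with the kept groups as parties, in increasing order of $m$. Let $\mathcal U$ consist of the collections of weight at least $W/2$. Group $I_m$ receives at most $2^m\le\lfloor|I_m|/4\rfloor$ bits. Pad its share with zeros and write it on the coordinates $I_m$ with the inner code, using independent randomness for each group. Note that
$$J\subset I_m\ \text{ and }\ |J|>|I_m|/32\quad\Longrightarrow\quad w(J)\ge w(I_m)/128.\tag{9}$$

Suppose that $w(I)\le\gamma$. By (9), the groups with $|I\cap I_m|>|I_m|/32$ have total weight at most $1/8<W/2$. The law of their shares does not depend on the bit. Given all shares, the coordinates of $I$ in the other kept groups are independent and uniform. This proves part 1.

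Now take encodings of the two different bits. The groups whose shares agree cannot form a member of $\mathcal U$, so those whose shares differ have weight at least $W/2\ge1/4$. By (9), the encodings differ on a set of weight at least $1/512$. This proves part 2. $\square$

We now prove the lower bound $cB/\varepsilon^2$. Let $t$ minimize $\operatorname{cost}(t)$ over the positive vectors of the unit ball. A minimizer exists because the ball is compact and the cost diverges when a coordinate tends to zero. Put
$$w_i=t_i^{-2}/B,\qquad a_i=w_i/t_i .$$
For any $s$ in the unit ball, first-order optimality gives $\sum_it_i^{-3}(s_i-t_i)\le0$, that is, $\langle a,s\rangle\le1$. So $a$ and all its sign changes belong to $A$. With $\pi_0,\pi_1$ from Lemma 3, the function
$$f(\nu)=\max_{\theta'\in\operatorname{supp}\pi_1}\sum_ia_i\theta_i'\nu_i$$
therefore belongs to $\mathcal F$.

Consider the instances $\mu=\eta\,t\circ\theta$, where $\eta=2\varepsilon/\gamma$. If $\theta\in\operatorname{supp}\pi_1$, then $f(\mu)=\eta$. If $\theta\in\operatorname{supp}\pi_0$, then $f(\mu)\le\eta(1-2\gamma)=\eta-4\varepsilon$. An $(\varepsilon,\delta)$-PAC algorithm thus recovers the secret bit with probability at least $3/4$.

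We simulate this algorithm while reading few coordinates of $\theta$. Let $p=\gamma/4$ and $m_i=\lfloor p^2/(\eta t_i)^2\rfloor$. By Pinsker's inequality, the two possible laws of the first $m_i$ samples of arm $i$ are within $p$ in total variation. They can therefore be written as $(1-p)Q_i+pQ_i^{\theta_i}$, where $Q_i$ does not depend on $\theta_i$.

For each arm, independently with probability $p$, the simulator reads $\theta_i$ and draws these samples from $Q_i^{\theta_i}$. Otherwise it draws them from $Q_i$. If the algorithm asks for more than $m_i$ samples, the simulator reads $\theta_i$ and generates the further samples from their true law. This simulation is exact.

Let $N_i$ be the number of pulls of arm $i$, let $N=\sum_i\mathbb E_{\pi_0}N_i$, and let $I$ be the set of coordinates read. By Markov's inequality and $w_it_i^2=1/B$,
$$\mathbb E_{\pi_0}w(I)\le p+\sum_iw_i\frac{\mathbb E_{\pi_0}N_i}{m_i+1}\le p+\frac{\eta^2N}{Bp^2}.\tag{10}$$

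Interrupt the simulator just before $w(I)$ would exceed $\gamma$. For each value of its internal randomness, it is then a decision tree whose leaves fix sets of coordinates of weight at most $\gamma$. By Lemma 3(1), each leaf has the same probability under $\pi_0$ and $\pi_1$. The probability of answering 0 without interruption is therefore the same under both, and so is at most $1/4$.

Under $\pi_0$, the full simulator answers 0 with probability at least $3/4$. Hence $\mathbb P_{\pi_0}(w(I)>\gamma)\ge1/2$, and $\mathbb E_{\pi_0}w(I)\ge2p$. With (10),
$$N\ge\frac{Bp^3}{\eta^2}=\frac{\gamma^5}{256}\cdot\frac B{\varepsilon^2}.$$
Some instance in the support of $\pi_0$ needs at least this many pulls in expectation. This completes the proof of Theorem 1. $\square$

## Appendix D: Analysis for game trees

**Proof of Lemma 1:** We first check (2) for a single gate.

- A convex admissible gate has nonnegative subgradients of $\ell_1$ norm at most 1. Take $x(\nu)$ to be a subgradient at $\nu$, and $y\equiv1$.
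- For a concave gate, take $x\equiv1$ and $y(\nu)$ to be a supergradient at $\nu$.
- For a matrix game, let $P(\nu)$ and $Q(\nu)$ be optimal mixed strategies of the maximizer and the minimizer. Then $f(\nu)-f(\nu')\le P(\nu)^\top(\nu-\nu')Q(\nu')$. Take $x_{kl}=P_k$ and $y_{kl}=Q_l$.

A leaf is split with $x=y=1$. Suppose that a gate with maps $X,Y$ is applied to split functions $F=(f_1,\dots,f_m)$ of disjoint sets of arms, and that $f_k$ has maps $x^k,y^k$. For an arm $i$ of $f_k$, put
$$x_i(\nu)=X_k(F(\nu))\,x_i^k(\nu),\qquad y_i(\nu)=Y_k(F(\nu))\,y_i^k(\nu).\tag{11}$$
Substituting the bounds for the $f_k$ into those for the gate gives both parts of (2). By induction, the value of the tree is split.

The second claim is the factorization of Lozanovskii (1969), which we prove for completeness. The set
$$\mathcal C=\{u\in[0,1]^K:\langle u,y(\nu)\rangle\le1\text{ for all }\nu\}$$
is compact and convex. It contains $(1/K,\dots,1/K)$ and every $x(\nu)$. Let $u$ maximize $\sum_i\log u_i$ on $\mathcal C$. First-order optimality gives $\sum_ix_i(\nu)/u_i\le K$. Taking $v_i=1/(Ku_i)$ proves (3). $\square$

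When every gate is convex or concave, $u$ and $v$ can be written explicitly. Give each edge the fraction of its parent's leaves that lie below it. Along the path to leaf $i$, let $u_i$ be the product of these fractions over the edges leaving convex gates, and $v_i$ the product over the other edges. Then $u_iv_i=1/K$. In both $x(\nu)\circ v$ and $u\circ y(\nu)$, the factors leaving any node sum to at most one, which gives (3).

**Proof of Theorem 3:** Run Algorithm 1 with $q=0$ and the rule (4). By (3), $\sum_i\Delta_i\le1$, so $T$ rounds use at most $K+T$ pulls. Put
$$U_j=\sum_i\big(x_i(\hat\mu_j)y_i(\mu)+x_i(\mu)y_i(\hat\mu_j)\big)\,d_{j,i},\qquad\bar U=\frac1T\sum_jU_j .$$
Applying (2) in both directions gives $|f(\hat\mu_j)-f(\mu)|\le U_j$. Hence $|\hat f_T-f(\mu)|\le\bar U$.

By (2), the coefficients of the $d_{j,i}$ in $U_j$ sum to at most 2. By (3) and (4),
$$x_i(\hat\mu_j)\le2Ku_i\Delta_{j,i},\qquad y_i(\hat\mu_j)\le2Kv_i\Delta_{j,i}.$$
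Using $d_{j,i}\le\lambda+(d_{j,i}-\lambda)_+$ and Lemma 2(1), we obtain, for every $\lambda>0$,
$$\bar U\le2\lambda+\frac{4K}T\sum_i\big(u_iy_i(\mu)+x_i(\mu)v_i\big)\,\xi_i(\lambda).$$
The coefficients in this last sum are deterministic, and by (3) they add up to at most 2. Minkowski's inequality and Lemma 2(2) give
$$(\mathbb E\,\bar U^p)^{1/p}\le2\lambda+\frac{64pK}{\lambda T}.$$
With $\lambda=4\sqrt{2pK/T}$, the right side is at most $23\sqrt{pK/T}$. This proves the moment bound. Markov's inequality with $p=L$ gives
$$\mathbb P\big(\bar U>23e\sqrt{KL/T}\big)\le\delta,\tag{12}$$
which proves the bound on $N(f,\varepsilon,\delta)$.

Now let the root be a maximum, and take its map $X$ to be the indicator of a best child. Let $k_j$ be the child selected at $\hat\mu_j$. By (2) and (11), its loss satisfies
$$f(\mu)-f_{k_j}(\mu)=\big[f(\mu)-f(\hat\mu_j)\big]+\big[f_{k_j}(\hat\mu_j)-f_{k_j}(\mu)\big]\le U_j .$$
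By (12) with $\delta/3$ in place of $\delta$, after $CKL/\varepsilon^2$ rounds we have $\bar U\le\varepsilon/4$ except with probability $\delta/3$. On this event, at least half of the $k_j$ have loss at most $\varepsilon/2$.

Draw $m=\lceil\log_2(3/\delta)\rceil$ rounds independently and uniformly. They miss all such children with probability at most $\delta/3$. Using new samples, evaluate each distinct drawn child with accuracy $\varepsilon/4$ and error probability $\delta/(3m)$, and return the one with the largest estimate. Its loss is at most $\varepsilon$ with probability at least $1-\delta$. The subtrees have disjoint leaves, so these evaluations use at most $CK\log(3m/\delta)/\varepsilon^2=O(KL/\varepsilon^2)$ pulls in total.

Finally, if all gates are maxima, then $f(\nu)=\max_i\nu_i$. The argument for (8), applied to $0$ and $3\varepsilon e_i$, gives $n_i\ge cL/\varepsilon^2$ for each $i$. Summing over the arms proves the lower bound. $\square$

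**Proof of Corollary 2:** Move the negations to the leaves, encode truth values as $\pm1$, and treat each leaf as a separate arm with its own queries. The arms satisfy Assumption 1 by Hoeffding's lemma. Replace AND by the minimum and OR by the maximum. The root then has value $1-2\kappa$ if the formula is true and $-(1-2\kappa)$ otherwise. Apply Theorem 3 with $\varepsilon=(1-2\kappa)/2$ and return the sign of the estimate. $\square$
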